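# EXACT PENALTY FUNCTIONS WITH FEW NEGATIVE EIGENVALUES FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty $\sum_{i=1}^m \min(y_i,w_i)$ is the optimal value of a bilinear program with $m$ products. We show that, with $O(m)$ auxiliary variables and linear constraints, one product suffices on the unit box and two suffice on the nonnegative orthant; for $m\ge2$ neither number can be lowered. For $1\le k\le m$, the least midpoint convexity defect of a quadratic program with at most $k$ negative eigenvalues that represents this penalty on the unit box is $\lceil k/\log_2(2m/k)\rceil\,4^{m/k}$, up to absolute constant factors. For $k=1$ it is exactly $(2^m-1)^2$.

**Key words.** Complementarity constraints, exact penalty function, bilinear programming, negative eigenvalues, extended formulations

**AMS subject classifications.** 90C33, 90C20, 90C26

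**1. Introduction.** Each complementarity condition in an optimization problem is a disjunction, and exact penalization transfers the resulting nonconvexity from the constraints to the objective; see the monograph [12]. Mangasarian and Pang [14] penalized $m$ linear complementarity conditions by a sum of $m$ minima. They then made the penalty differentiable by writing it as the value of a bilinear program with $m$ products. The same penalty is used in more recent algorithms [8, 6]. Global methods for nonconvex quadratic programs, however, have a cost that is governed by the number of products or of negative eigenvalues [10, 18, 3].

In this paper, we ask how many of the $m$ products are needed, and what is lost by using fewer. We answer the first question exactly and the second up to absolute constants. The answers rest on a dimension-free bound for quadratic functions with few negative eigenvalues, and on a construction that combines deformed cubes with error-correcting codes.

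The problem under study is

$$
\begin{array}{ll}
\text{minimize} & f(x,y)\\
\text{subject to} & (x,y)\in W,\qquad 0\le y\perp w\equiv q+Nx+My\ge0,
\end{array}\tag{1}
$$

where $W\subseteq\Re^{n+m}$ is a polyhedron. Let $V$ be the polyhedron of triples $(x,y,w)$ that satisfy all these constraints except orthogonality, and let $e$ denote a vector of ones. The penalty function of [14] is $\theta_\alpha\equiv f+\alpha\beta$ on $V$, where

$$
\beta(y,w)\equiv\sum_{i=1}^m\min(y_i,w_i)=\min_{0\le r\le e}\ \big[\,e^Tw+r^T(y-w)\,\big].\tag{2}
$$

Let $U$ be the orthant $\Re^{2m}_+$ or the box $B\equiv[0,1]^{2m}$. A *representation* of $\beta$ on $U$ consists of a polyhedron $P$ in variables $z=(y,w,\xi)$ that projects onto $U$, and a quadratic function $g$, such that

$$
\beta(y,w)=\min\{g(y,w,\xi):(y,w,\xi)\in P\}\qquad\text{for all }(y,w)\in U.
$$

Its *size* is the number of variables and constraints. Its *index* is the number of negative eigenvalues of the Hessian $H$ of $g$. It is *bilinear with $k$ products* if $P=P_1\times P_2$, the variables $(y,w)$ belong to the first block, and $g$ is an affine function plus $k$ products of an affine function on $P_1$ with one on $P_2$. The index is then at most $k$.

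We measure the amount of nonconvexity by the *defect*

$$
\omega(P,g)\equiv\sup_{z,z'\in P}\Big[2g\Big(\frac{z+z'}2\Big)-g(z)-g(z')\Big]=\sup_{z,z'\in P}\Big[-\frac14(z-z')^TH(z-z')\Big].
$$

The defect is unchanged by an affine change of variables. The uniform distance on $P$ from $g$ to any convex underestimator is at least half the defect. On $B$, the representation (2) has $m$ products and defect $m$.

Our goal is to determine the infimum $\omega^*(m,k)$ of the defects of all representations on $B$ of index at most $k$, whatever their size. We show that for $1\le k\le m$ it lies within absolute constant factors of

$$
\Psi(m,k)\equiv\left\lceil\frac{k}{\log_2(2m/k)}\right\rceil4^{m/k}.
$$

We also show that $\beta$ has a bilinear representation of size $O(m)$ with two products on the whole orthant, which can replace (2) with no change in the penalty parameter.

**2. A General Bound for Quadratic Functions.** In this section, we bound the number of points between any two of which a quadratic function fails to be convex by a prescribed amount. The bound must not depend on the dimension, because a representation may have any number of auxiliary variables. Grid arguments such as that of Vavasis [18] give the exponent $k/2$ below, but with factors that depend on the dimension.

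THEOREM 2.1. *Let $H$ be a symmetric matrix with at most $k$ negative eigenvalues, where $k\ge1$, and let $0<d\le\omega$. Suppose that the points $z^1,\dots,z^\nu$ satisfy*

$$
d\le A_{ij}\equiv-\tfrac14(z^i-z^j)^TH(z^i-z^j)\le\omega\qquad\text{for all }i\ne j.
$$

*Then $\nu\le(110\,\omega/d)^{k/2}$. If $k=1$, then $\nu\le1+\sqrt{\omega/d}$.*

*Proof.* Assume $\nu\ge2$, and let $A$ be the matrix $(A_{ij})$, whose diagonal is zero. For a probability vector $\mu\in\Re^\nu$ let $\eta(\mu)\equiv-\sum_i\mu_i\ln\mu_i$. Choose $\mu$ to maximize

$$
\eta(\mu)-\frac k\omega\,\mu^TA\mu .
$$

Since the entropy has infinite slope at the boundary of the simplex, $\mu>0$. The quadratic term lies between $-k$ and $0$, so comparison with the uniform distribution gives

$$
\eta(\mu)\ge\ln\nu-k.\tag{3}
$$

The second-order necessary condition at $\mu$ is

$$
-\tfrac12\,\delta^TA\delta\le\frac{\omega}{4k}\sum_i\frac{\delta_i^2}{\mu_i}\qquad\text{whenever }e^T\delta=0.\tag{4}
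$$

On the subspace $e^T\delta=0$, the left side equals $-\frac14\bar z^TH\bar z$ with $\bar z=\sum_i\delta_iz^i$. Diagonalize this form with respect to the inner product $\sum_i\delta_i\delta_i'/\mu_i$, obtaining orthonormal eigenvectors $\delta^l$ and eigenvalues $\lambda_l$. At most $k$ eigenvalues are positive, and by (4) none exceeds $\omega/(4k)$.

Let $t^i\in\Re^k$ have the coordinates $\sqrt{\lambda_l}\,\delta^l_i/\mu_i$ for the positive $\lambda_l$, completed by zeros. Then

$$
\sum_i\mu_i\|t^i\|^2=\sum_{\lambda_l>0}\lambda_l\le\frac\omega4 .
$$

Evaluating the form at the difference of the $i$th and $j$th coordinate vectors gives

$$
d\le A_{ij}=\sum_l\lambda_l\Big(\frac{\delta^l_i}{\mu_i}-\frac{\delta^l_j}{\mu_j}\Big)^2\le\|t^i-t^j\|^2 .
$$

Thus the open balls of radius $\rho\equiv\sqrt d/2$ about the points $t^i$ are disjoint.

Put $s\equiv2k/\omega$, so that $s\rho^2=kd/(2\omega)\le k/2$. By Jensen's inequality, the mean of $\exp(-s\|t\|^2)$ over the $i$th ball is at least $\exp(-s\|t^i\|^2-s\rho^2)$. Each ball has volume $\pi^{k/2}\rho^k/\Gamma(k/2+1)$, and the integral of $\exp(-s\|t\|^2)$ over $\Re^k$ is $(\pi/s)^{k/2}$. Since $\Gamma(k/2+1)^2\le k!\le k^k$, we obtain

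$$
\sum_i\exp(-s\|t^i\|^2)\le\frac{\exp(s\rho^2)\,\Gamma(k/2+1)}{(s\rho^2)^{k/2}}\le\exp(k/2)\Big(\frac{2\omega}d\Big)^{k/2}.
$$

The nonnegativity of relative entropy now yields

$$
\eta(\mu)\le s\sum_i\mu_i\|t^i\|^2+\ln\sum_i\exp(-s\|t^i\|^2)\le k+\frac k2\ln\frac{2\omega}d .
$$

Together with (3) and $2\exp(4)<110$, this proves the first assertion.

If $k=1$, there are a linear function $\tau$ and a matrix $S$ such that

$$
-\tfrac14z^THz=\tau(z)^2-\|Sz\|^2\qquad\text{for all }z.\tag{5}
$$

Number the points so that $\tau(z^i)$ is nondecreasing. The differences $z^{i+1}-z^i$ lie in the cone $\tau(z)\ge\|Sz\|$. On this cone the square root of (5) is concave and positively homogeneous, hence superadditive. Consequently

$$
\sqrt\omega\ge\sqrt{A_{1\nu}}\ge\sum_{i<\nu}\sqrt{A_{i,i+1}}\ge(\nu-1)\sqrt d.\qquad\square
$$

The purpose of $\mu$ is to select coordinates in which the concave part of the quadratic is small on average, at a cost of at most $k$ units of entropy. The idea of trading entropy for a small covariance comes from work on mean-field approximation; see Eldan [4].

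**3. A General Construction of Bilinear Representations.** A *scheme* for $m$ bits with $k$ columns consists of a map $E:\{0,1\}^m\to\{0,1\}^{L\times k}$, with rows $E_1,\dots,E_L$, and positive weights $\gamma_1,\dots,\gamma_L$ such that

$$
\sum_{j=1}^L\gamma_j^2\,\|E_j(p)-E_j(p')\|_1\ge\|p-p'\|_1\qquad\text{for all }p,p'\in\{0,1\}^m.\tag{6}
$$

Associate with a scheme the number and the polytope

$$
R\equiv\sum_{j=1}^L2^{L-j}\gamma_j,\qquad Q\equiv\operatorname{conv}\{(p,E(p)):p\in\{0,1\}^m\}.
$$

In the next result, each column is attached to a deformed cube of Klee–Minty type [9].

THEOREM 3.1. *Every scheme with $k$ columns yields a bilinear representation of $\beta$ on $B$ with $k$ products and defect at most $kR^2$. Its size is $O(m+kL)$ plus twice the size of any linear description of $Q$, auxiliary variables being allowed.*

*Proof.* Set $R_0\equiv0$, $h_j\equiv R_{j-1}+\gamma_j$ and $R_j\equiv R_{j-1}+h_j$; then $R_L=R$. Let $D$ be the set of $\zeta=(r,c,v)$ with $(r,c)\in Q$ and $v\in\Re^{L\times k}$ such that, for all $j$ and $l$,

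$$
\begin{aligned}
Y_{jl}&\equiv\tfrac12(h_j+v_{j-1,l}+v_{jl})\ge\gamma_jc_{jl},\\
Z_{jl}&\equiv\tfrac12(h_j+v_{j-1,l}-v_{jl})\ge\gamma_j(1-c_{jl}),
\end{aligned}
$$

where $v_{0l}\equiv0$. These inequalities imply $|v_{jl}|\le h_j+v_{j-1,l}$, so $|v_{jl}|\le R_j$ by induction.

For $\zeta,\bar\zeta\in D$, with bars marking the quantities that belong to $\bar\zeta$, define

$$
G(\zeta,\bar\zeta)\equiv\sum_{j,l}\big(Y_{jl}\bar Z_{jl}+Z_{jl}\bar Y_{jl}\big).
$$

The $(j,l)$ term equals $\frac12[(h_j+v_{j-1,l})(h_j+\bar v_{j-1,l})-v_{jl}\bar v_{jl}]$. The products therefore telescope in $j$, leaving

$$
G(\zeta,\bar\zeta)=\frac12\sum_{j,l}\big[h_j^2+h_j(v_{j-1,l}+\bar v_{j-1,l})\big]-\frac12\sum_{l=1}^kv_{Ll}\bar v_{Ll}.\tag{7}
$$

Take $P_2\equiv D$, $g\equiv e^Ta+G(\zeta,\bar\zeta)$, and

$$
P_1\equiv\{(y,w,a,\zeta):(y,w)\in B,\ \zeta\in D,\ 0\le a\le e,\ y\le r+a,\ w\le e-r+a\}.
$$

By (7), $g$ has $k$ products, and its defect is at most $\frac14k(2R)^2=kR^2$.

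We claim that $g\ge\beta(y,w)$ on $P_1\times P_2$. Write $(r,c)$ and $(\bar r,\bar c)$ as the expectations of $(p,E(p))$ and $(\bar p,E(\bar p))$, where $p$ and $\bar p$ are independent random binary vectors. Using the constraints of $D$ and then (6), we have

$$
\begin{aligned}
G(\zeta,\bar\zeta)&\ge\sum_{j,l}\gamma_j^2\big[c_{jl}(1-\bar c_{jl})+(1-c_{jl})\bar c_{jl}\big]
=\mathbb E\sum_j\gamma_j^2\|E_j(p)-E_j(\bar p)\|_1\\
&\ge\mathbb E\|p-\bar p\|_1=\sum_i\big[r_i(1-\bar r_i)+(1-r_i)\bar r_i\big]\\
&\ge\sum_i\min(r_i,1-r_i)\ \ge\ \beta(y,w)-e^Ta .
\end{aligned}
$$

It remains to attain equality at a given $(y,w)\in B$. Let $a\equiv\min(y,w)$. Let $r_i\equiv1$ if $y_i>w_i$ and $r_i\equiv0$ otherwise, and let $c\equiv E(r)$. Define recursively

$$
v_{jl}\equiv(2c_{jl}-1)(h_j+v_{j-1,l}).
$$

By induction $|v_{jl}|\le R_j$, and hence $h_j+v_{j-1,l}\ge\gamma_j$. Moreover,

$$
Y_{jl}=c_{jl}(h_j+v_{j-1,l}),\qquad Z_{jl}=(1-c_{jl})(h_j+v_{j-1,l}).
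$$

So $(y,w,a,\zeta)\in P_1$ and $Y_{jl}Z_{jl}=0$. The choice $\bar\zeta=\zeta$ gives $g=e^Ta=\beta(y,w)$. □

Since equality is attained with $\bar\zeta=\zeta$, the concave quadratic $e^Ta+G(\zeta,\zeta)$ on $P_1$ also represents $\beta$, with the same bounds on index and defect.

The simplest scheme writes the bits of $p$ into $L=\lceil m/k\rceil$ rows, fills the vacant places with zeros, and takes all weights equal to one. Then $Q$ is a cube and $R=2^L-1$, which gives the following result.

COROLLARY 3.2. *For $1\le k\le m$, the function $\beta$ has a bilinear representation on $B$ of size $O(m)$ with $k$ products and defect at most $k(2^{\lceil m/k\rceil}-1)^2$.*

This bound exceeds $\Psi(m,k)$ by a factor that can be of order $\log_2(2m/k)$. To remove the factor, note that the first rows contribute most to $R$. We give them small weights and compensate by making them words of codes with large minimum distance, as in multilevel coding [7]. These rows store syndromes of Hamming codes, since a change of syndrome alone alters at most two bits. The facts on codes used below can be found in [13].

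PROPOSITION 3.3. *Let $k\ge1$ and $b\ge2^k$ be integers. There is a scheme for $kb$ bits with $k$ columns and $L=b+5$ rows such that $kR^2\le20\cdot4^{b+5}$ and $Q$ has a linear description of size $O(kb^3)$.*

*Proof.* Let $\eta_2$ be the binary entropy function, and for $1\le j\le k$ put

$$
\kappa_j\equiv\lfloor k(1-\eta_2(2^{-j}))\rfloor .
$$

A Hamming ball of radius at most $k2^{-j}$ in $\{0,1\}^k$ has at most $2^{k\eta_2(2^{-j})}$ points. Greedy selection therefore gives a map $\pi_j:\{0,1\}^{\kappa_j}\to\{0,1\}^k$ under which distinct arguments have images at distance at least $k2^{-j}$. Since $\eta_2(2^{-j})\le2^{-j}(j+2)$ and $\sum_{j\ge1}2^{-j}(j+2)=4$, we have

$$
\sum_{j=1}^k\kappa_j\ge k^2-5k.\tag{8}
$$

Among the $kb$ positions choose disjoint groups of sizes $2^{\kappa_j}-1<b$, for $j=1,\dots,k$; some may be empty. On group $j$ consider the Hamming code whose parity-check matrix has all nonzero vectors of $\mathbb F_2^{\kappa_j}$ as columns. Every word on this group is, in a unique way, the sum modulo 2 of a codeword and an error vector of weight at most one. The error vector is determined by the *syndrome* of the word, which has $\kappa_j$ bits. The codeword is determined by its entries outside the $\kappa_j$ check positions; call these entries the *message* of the word.

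If the messages of two words differ in $i$ places, their codewords differ in at most $(k+1)i$ places. Hence the distance between the words is at most $(k+1)i$ if their syndromes agree, and at most $(k+1)i+2$ otherwise.

For $j\le k$, let $E_j(p)$ be the image under $\pi_j$ of the syndrome of $p$ on group $j$, and set $\gamma_j^2\equiv2^{j+1}/k$. A change in this syndrome contributes at least 2 to the left side of (6).

The message bits and the bits of $p$ outside the groups number $kb-\sum_j\kappa_j$, which by (8) is at most $k(b+5-k)$. Place them in rows $k+1,\dots,b+5$, fill the vacant places with zeros, and set $\gamma_j^2\equiv k+1$ for these rows. The distance estimate above proves (6). Furthermore,

$$
\frac{\sqrt k\,R}{2^L}\le\sqrt2\sum_{j\ge1}2^{-j/2}+\frac{\sqrt{k(k+1)}}{2^k}\le3+\sqrt2<\sqrt{20}.
$$

Finally, $Q$ is a Cartesian product of segments, points, and one polytope for each group. For group $j$ we use the syndrome trellis [19]. The words with a given syndrome correspond to the source–sink paths of an acyclic graph with $O(b^2)$ arcs, whose nodes record a position and a partial syndrome. Join in parallel the graphs for the at most $b$ syndromes. Within each graph the error vector is fixed, so every arc determines one bit of the word and one bit of the codeword. Thus the word, its message and the row $E_j$ are linear functions of the incidence vector of the path. The unit flows of an acyclic graph form the convex hull of its source–sink paths, and this gives a description of size $O(b^3)$ for each group. □

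**4. Exact Penalty Results for Problem (1).** We now combine the two preceding sections. For $p\in\{0,1\}^m$ let $u^p\equiv(p,e-p)\in B$. A point $(y,w,\xi)$ is said to lie *over* $(y,w)$. Observe that

$$
\beta(u^p)=0,\qquad\beta\big(\tfrac12(u^p+u^{p'})\big)=\tfrac12\|p-p'\|_1 .
$$

THEOREM 4.1. *For all $1\le k\le m$,*

$$
\frac{\Psi(m,k)}{1760}\ \le\ \omega^*(m,k)\ \le\ 250000\,\Psi(m,k).
$$

*The upper bound is met by a bilinear representation with $k$ products and size $O(m^3)$. Moreover,*

$$
\omega^*(m,1)=(2^m-1)^2,\qquad\omega^*(m,m)=m,
$$

*and both values are attained by bilinear representations of size $O(m)$.*

*Proof.* Put $\Lambda\equiv\log_2(2m/k)\ge1$. Let $(P,g)$ be a representation of index at most $k$ with finite defect $\omega$. For the lower bounds we use only the convexity of $P$ and the following two properties.

(i) Over each $u^p$ there is a point $z^p\in P$ with $g(z^p)=0$.

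(ii) If $p\ne p'$, then $g\ge\frac12\|p-p'\|_1$ at every point of $P$ over $\frac12(u^p+u^{p'})$.

They imply

$$
\|p-p'\|_1\le2g\Big(\frac{z^p+z^{p'}}2\Big)=-\frac14(z^p-z^{p'})^TH(z^p-z^{p'})\le\omega.\tag{9}
$$

In particular $\omega\ge m$. If $k=1$, Theorem 2.1 with $d=1$ and $\nu=2^m$ gives $\omega\ge(2^m-1)^2$. Corollary 3.2 shows that these two bounds are attained for $k=m$ and $k=1$, respectively.

For general $k$, let $\sigma\equiv k/\Lambda$ and $d\equiv\lceil\sigma\rceil\le m\le\omega$. We have $m/\sigma=\Lambda2^{\Lambda-1}$ and $\exp(1)\Lambda\le2^{\Lambda+1}$. The standard binomial estimate therefore gives

$$
\sum_{i<d}\binom mi\le\Big(\frac{\exp(1)\,m}{\sigma}\Big)^\sigma\le2^{2\Lambda\sigma}=4^k .
$$

Greedy selection yields at least $2^m4^{-k}$ binary vectors at mutual distance at least $d$. By (9), Theorem 2.1 applies to the corresponding points $z^p$. Hence $2^m4^{-k}\le(110\,\omega/d)^{k/2}$, that is, $\omega\ge d\,4^{m/k}/1760$.

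We turn to the upper bound. The case $k=m$ is settled, so assume $b\equiv\lceil m/k\rceil\ge2$ and let $\kappa\equiv\lfloor\log_2b\rfloor\ge1$. Write $k$ as a sum of $\lceil k/\kappa\rceil$ positive integers $k_i\le\kappa$. Add pairs fixed at zero until there are $kb$ pairs, and divide these into blocks of $k_ib$ pairs.

Since $2^{k_i}\le b$, Proposition 3.3 and Theorem 3.1 apply to each block. Take the product of the resulting polyhedra and the sum of the resulting functions. This is a bilinear representation with $k$ products, size $O(kb^3)=O(m^3)$, and defect at most $20\cdot4^{b+5}\lceil k/\kappa\rceil$.

Now $\Lambda\le1+\log_2b<\kappa+2\le3\kappa$, so $\lceil k/\kappa\rceil\le3\lceil k/\Lambda\rceil$. Also $4^b\le4\cdot4^{m/k}$. The defect is thus at most $245760\,\Psi(m,k)$. □

We have not tried to optimize the two constants. The theorem shows that a defect polynomial in $m$ is possible exactly when $k=\Omega(m/\log m)$, and a defect of order $m$ exactly when $k=\Omega(m)$.

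The results of [14] allow $V$ to be unbounded, so representations on the whole orthant are also of interest. They require one more product. Part (c) below shows that (2) cannot be improved without adding variables to the block of $(y,w)$.

PROPOSITION 4.2. *The following statements hold.*

*(a) The least index of a representation of $\beta$ on $B$ is one.*

*(b) On $\Re_+^{2m}$, the function $\beta$ has a bilinear representation of size $O(m)$ with two products. If $m\ge2$, every representation on $\Re^{2m}_+$ has index at least two.*

*(c) A bilinear representation on $B$ with $P_1=B$ has at least $m$ products.*

*Proof.* Statement (a) follows from (9) and Corollary 3.2.

For (b), start from the representation of Corollary 3.2 with $k=1$. There $P_1$ is a polytope, and by (7),

$$
g(z,\bar\zeta)=\ell(z)+\bar\ell(\bar\zeta)-\tfrac12v_m\bar v_m\qquad(z\in P_1,\ \bar\zeta\in P_2),
$$

with $\ell$ linear and $\bar\ell$ affine. Multiply the constant terms in the constraints of $P_1$ by a new variable $\lambda\ge0$, and use the function

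$$
\ell(z)+\lambda\,\bar\ell(\bar\zeta)-\tfrac12v_m\bar v_m .
$$

If $\lambda=0$, then $z=0$ and this function vanishes. If $\lambda>0$, it equals $\lambda g(z/\lambda,\bar\zeta)$. For fixed $\lambda>0$ and $0\le y,w\le\lambda e$, its minimum is therefore $\lambda\beta(y/\lambda,w/\lambda)=\beta(y,w)$. This proves the first assertion.

Next, suppose that $m\ge2$ and that a representation on the orthant has index at most one, so that (5) holds. For each $p\in\{0,1\}^m$ and each positive integer $t$, choose a zero of $g$ in $P$ over $tu^p$. For fixed $p$, infinitely many of these zeros lie in the relative interior of one face $F$ of $P$. Let $C^p$ be their convex hull.

Because $g\ge0$ on $P$, these zeros are stationary points of $g$ on the affine hull of $F$. The stationary points of a quadratic form an affine set on which the quadratic is constant. Hence $g$ vanishes on $C^p$.

Let $p\ne p'$. Any points $z\in C^p$ and $z'\in C^{p'}$ lie over $tu^p$ and $t'u^{p'}$ for some real $t,t'\ge1$. By (5),

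$$
(\tau(z)-\tau(z'))^2\ge2g\Big(\frac{z+z'}2\Big)\ge\beta(tu^p+t'u^{p'})\ge\min(t,t').\tag{10}
$$

So the intervals $\tau(C^p)$ are pairwise disjoint. There are at least four of them, and hence at least two are bounded. For these two, (10) fails when $t$ and $t'$ are large. This contradiction proves (b).

For (c), suppose that there are $k$ products. As $\bar z$ ranges over $P_2$, the gradients of the affine functions $g(\cdot,\bar z)$ lie in an affine set of dimension at most $k$. For each $p$ there is an interior point of $B$ at which $\beta$ is differentiable with gradient $(p,e-p)$. A minimizing $\bar z$ for this point gives an affine majorant of $\beta$ that touches $\beta$ there, and so has the same gradient. The vectors $(p,e-p)$ have an affine hull of dimension $m$. Thus $k\ge m$. □

Given a pair $(P,g)$, the associated penalty problem for (1) is

$$
\begin{array}{ll}
\text{minimize} & f(x,y)+\alpha\,g(y,w,\xi)\\
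\text{subject to} & (x,y,w)\in V,\qquad(y,w,\xi)\in P.
\end{array}\tag{11}
$$

We recall Proposition 3.1 of [14]. Suppose that (1) is feasible, $W$ contains no lines, and $f:\Re^{n+m}\to\Re$ is concave and bounded below on $V$. Then (1) attains its minimum $f_{\min}$, and there is an $\bar\alpha>0$ such that $\min_V\theta_\alpha=f_{\min}$ for all $\alpha\ge\bar\alpha$.

PROPOSITION 4.3. *Under the hypotheses just stated, let $(P,g)$ be the representation with two products in Proposition 4.2(b). For every $\alpha>\bar\alpha$, problem (11) has optimal value $f_{\min}$, and its global minimizers project onto those of (1). If $(y,w)$ is bounded on $V$, the same holds for a formulation with one product and $O(m)$ additional variables and constraints.*

*Proof.* Minimizing over $\xi$ turns (11) into the minimization of $\theta_\alpha$ on $V$. On $V$ we have

$$
\theta_\alpha=\theta_{\bar\alpha}+(\alpha-\bar\alpha)\beta\ge f_{\min}+(\alpha-\bar\alpha)\beta .
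$$

Hence $\theta_\alpha=f_{\min}$ precisely at the solutions of (1). If $y,w\le Ke$ on $V$ with $K>0$, write $\beta(y,w)=K\beta(y/K,w/K)$ and use Corollary 3.2 with $k=1$. □

In particular, when $f$ is linear, the penalty problem is a linear program apart from two products in its objective. One might hope to escape the lower bound of Theorem 4.1 by using a quadratic penalty that does not reproduce $\beta$. The last result shows that this only shifts the cost to the penalty parameter.

PROPOSITION 4.4. *Let $P$ be a convex set in variables $(y,w,\xi)$, and let $g$ be a quadratic function whose Hessian has at most $k$ negative eigenvalues, where $1\le k\le m$. Assume that $g$ has a zero in $P$ over each complementary pair in $B$. Let $\alpha>0$. Suppose that (11) has optimal value $f_{\min}$ for every feasible instance of (1) in which $f$ is linear, $(y,w)\in B$ on $V$, and $\min_V\theta_1=f_{\min}$. Then*

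$$
\alpha\,\omega(P,g)\ge\Psi(m,k)/1760 .
$$

*If $k=1$, then $\alpha\,\omega(P,g)\ge(2^m-1)^2$.*

*Proof.* Fix $p\ne p'$. Take $n=m$, $q=0$, $M=0$ and $N=I$, so that $w=x$. Choose $W$ so that $(y,w)$ ranges over the segment from $u^p$ to $\frac12(u^p+u^{p'})$, and let

$$
f(x,y)\equiv-(e-p)^Ty-p^Tx .
$$

On this segment $f=-\beta$, and $u^p$ is the only complementary point. Thus $f_{\min}=0$ and $\theta_1\equiv0$ on $V$. The hypothesis then gives $\alpha g\ge\frac12\|p-p'\|_1$ at every point of $P$ over $\frac12(u^p+u^{p'})$. So $(P,\alpha g)$ has properties (i) and (ii) in the proof of Theorem 4.1, and the lower bounds proved there apply. □

We close by relating these results to earlier work. Pardalos and Vavasis [17] proved that quadratic programming is NP-hard with one negative eigenvalue, and Matsui [15] proved the same for minimizing a product of two linear functions; see also [21]. It was therefore known that a single nonconvex direction can encode combinatorial problems.

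The geometry behind Corollary 3.2 is also known. Polytopes with few facets and exponentially large planar shadows go back to Murty [16], and the Klee–Minty cube is one of them [5]. Small descriptions of fine approximations to a parabola appear in [20, 2, 1]. Testing a formulation at midpoints, as in (9), is borrowed from the theory of mixed-integer representability [11].

To our knowledge, none of these works asks how little nonconvexity an exact penalty can have. What is new here is the least index on the box and on the orthant, the exact value of $\omega^*(m,1)$, and the matching bounds for every $k$, whose logarithmic factor the deformed cube alone does not give. All our results concern global minimization. We make no claim about the local minimizers of (11), or about the behavior of successive linearization on it.

**REFERENCES**

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648.

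[2] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *Journal of Global Optimization* 84 (2022) 869–912.

[3] A. Del Pia, "Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming," arXiv:2607.29386 (2026).

[4] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields* 176 (2020) 737–755.

[5] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, "Large shadows from sparse inequalities," arXiv:1308.2495 (2013).

[6] Z. Hu, X. Liu, S. Zeng, and J. Zhang, "Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints," arXiv:2609.29888 (2026).

[7] H. Imai and S. Hirakawa, "A new multilevel coding method using error-correcting codes," *IEEE Transactions on Information Theory* 23 (1977) 371–377.

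[8] F. Jara-Moroni, J.S. Pang, and A. Wächter, "A study of the difference-of-convex approach for solving linear programs with complementarity constraints," *Mathematical Programming* 169 (2018) 221–254.

[9] V. Klee and G.J. Minty, "How good is the simplex algorithm?," in *Inequalities III*, O. Shisha, editor, Academic Press, New York (1972), pp. 159–175.

[10] H. Konno, P.T. Thach, and H. Tuy, *Optimization on Low Rank Nonconvex Structures*, Kluwer, Dordrecht (1997).

[11] M. Lubin, J.P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research* 47 (2022) 720–749.

[12] Z.Q. Luo, J.S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press (1996).

[13] F.J. MacWilliams and N.J.A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, Amsterdam (1977).

[14] O.L. Mangasarian and J.S. Pang, "Exact penalty functions for mathematical programs with linear complementarity constraints," *Optimization* 42 (1997) 1–8.

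[15] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization* 9 (1996) 113–119.

[16] K.G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming* 19 (1980) 213–219.

[17] P.M. Pardalos and S.A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *Journal of Global Optimization* 1 (1991) 15–22.

[18] S.A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming* 57 (1992) 279–311.

[19] J.K. Wolf, "Efficient maximum likelihood decoding of linear block codes using a trellis," *IEEE Transactions on Information Theory* 24 (1978) 76–80.

[20] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks* 94 (2017) 103–114.

[21] "Standard quadratic programming is NP-hard with one negative direction," arXiv:2612.16731 (2026).
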